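# Boosting the confidence at an additive price

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much extra data is needed to turn a learning algorithm that succeeds with constant probability into one that fails with probability at most $\delta$. The classical reduction multiplies the sample size by $\log(1/\delta)$. We prove that in the general setting of learning with a bounded loss, this factor is never needed. If $m$ observations give excess risk $\varepsilon$ with probability $2/3$ under every distribution, then $O(m+\log(1/\delta)/\varepsilon^2)$ observations give excess risk $2\varepsilon$ with probability $1-\delta$. The procedure runs the given algorithm on $O(\log(1/\delta))$ bootstrap resamples and keeps the output with the least empirical risk. No convexity, stability or uniform convergence is assumed. A variance-sensitive form of the bound shows that the minimax error at any confidence level is the constant-confidence error plus a two-point testing term, up to constant factors in error and sample size and a remainder of order $\log(1/\delta)/n$. The key step is to show that learnability forces a one-sided, local form of uniform convergence with no loss in rate. We also treat heavy-tailed losses.

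## 1 Introduction

Many performance guarantees are easiest to prove in expectation, and so hold with only constant probability. A user who trains once, on one dataset, needs a small probability of failure. It is therefore natural to ask what confidence costs, separately from the cost of learning at all.

We work in the general setting of learning [22, 24]. There is a set of candidates $\mathcal W$, a data space $\mathcal Z$, and a loss $\ell:\mathcal W\times\mathcal Z\to[0,1]$. Under a distribution $P$, the *excess risk* of $w$ is
$$\mathcal E_P(w)=\mathbb E_P\,\ell(w;Z)-\inf_{v\in\mathcal W}\mathbb E_P\,\ell(v;Z).$$
A learning algorithm is a possibly randomized map from independent observations $Z_1,\dots,Z_n\sim P$ to a point $\hat w\in\mathcal W$. Let $N(\varepsilon,\delta)$ be the least $n$ for which some algorithm has $\Pr\{\mathcal E_P(\hat w)>\varepsilon\}\le\delta$ for all $P$. A method for reducing $\delta$ can be judged on three counts.

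1. **Generality:** what must we know about the problem and the algorithm?
2. **Sharpness:** is the resulting sample size the best possible?
3. **Cost:** how many times must the algorithm be run?

**Our problem setting.** The classical method gives
$$N(2\varepsilon,\delta)=O\!\left(N(\varepsilon,\tfrac13)\,\log(1/\delta)+\frac{\log(1/\delta)}{\varepsilon^2}\right).\tag{1}$$
The second term is needed even to choose between two candidates. The first multiplies the whole complexity of the problem by $\log(1/\delta)$. We ask whether this product can be replaced by a sum for *every* problem. To our knowledge this has been open. We answer it affirmatively, after reviewing what is known.

## 2 Context and contributions

Throughout this section, $m$ is the sample size at which a given algorithm reaches error $\varepsilon$ with constant probability.

**Sample splitting: general, but multiplicative.** Bound (1) comes from training on about $\log(1/\delta)$ disjoint samples and validating on a fresh one. The method goes back to Haussler et al. [12] and Schapire [21], and was stated for the general setting by Shalev-Shwartz et al. [22]. Mehta [17] sharpened the validation step under a Bernstein condition. For heavy-tailed data, validation can be replaced by a geometric selection rule [7, 13, 18]. All these methods need independent runs, and hence order $m\log(1/\delta)$ observations.

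**Uniform convergence and stability: additive, but not always available.** When uniform convergence holds at the optimal rate, concentration of the empirical process gives an additive bound. Learnable problems need not have this property [10, 22]. Uniformly stable algorithms also have good tails [6, 19]. However, making an arbitrary algorithm $\varepsilon$-stable by resampling takes order $m/\varepsilon$ observations.

**Leave-one-out reductions: additive, but from a stronger premise.** Aden-Ali et al. [1] convert worst-case leave-one-out guarantees into optimal high-probability bounds in the realizable case. Dughmi et al. [9] extend the conversion to the agnostic case. There, the known general route from a PAC guarantee to a leave-one-out guarantee again costs a factor $1/\varepsilon$ [2, 9].

**Our contributions.** We analyze the "bumping" procedure of Tibshirani and Knight [23], with resamples that are a small constant fraction of the data. Bootstrap resamples are also known to give optimal confidence for majority votes in realizable binary classification [15]. Our results are as follows.

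- Bumping removes the multiplicative factor from (1) for every problem, using $O(\log(1/\delta))$ black-box calls (Theorem 1).
- Its error matches a lower bound for each problem and each confidence level (Corollary 4).
- Every learnable problem satisfies one-sided local uniform convergence at its own learning rate (Lemma 3).
- The additive bound extends to losses with a square-integrable envelope (Theorem 5).

## 3 Theoretical analysis

### 3.1 Preliminaries

**Notation.** We take $0<\delta\le1/3$ and write $L=\log(1/\delta)>1$. Write $\ell_w=\ell(w;\cdot)$. For a finite measure $\nu$, let $\nu f=\int f\,d\nu$, let $|\nu|$ be its mass, and let $\mathcal E_\nu(w)=\nu\ell_w-\inf_v\nu\ell_v$. The empirical distribution is $P_n$. We use the constants $C_0=1.5\cdot10^7$ and $C=16C_0$, which we have not tried to optimize.

The price of confidence will be measured by
$$\psi_P(\eta)=\sup_{v,w\in\mathcal W}\left\{\sqrt{\eta\operatorname{Var}_P(\ell_v-\ell_w)}-\mathcal E_P(v)-\mathcal E_P(w)\right\}.$$
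This function is non-negative and non-decreasing. For losses in $[0,1]$ it is at most $\sqrt\eta$.

**Technical conditions.** All maps are assumed measurable. We also assume that every $\ell_w$ is the pointwise limit of a sequence from one fixed countable subfamily. Suprema are then measurable, and approximate maximizers can be selected measurably. We refer to two conditions by name.

- **A1. Bounded loss:** $0\le\ell\le1$.
- **A2$(m,\varepsilon,\phi)$. Base learner:** an algorithm $\mathtt{Learn}:\mathcal Z^m\to\mathcal W$ has excess risk at most $\varepsilon$ with probability at least $2/3$, under every distribution $Q$ with $Q\phi\le1$.

Here $\phi\ge0$ is a fixed function. The setting of Section 1 is $\phi=0$, and other choices are needed only in Section 3.3.

In the proofs we may assume that some $w^*$ has $\mathcal E_P(w^*)=0$; Appendix A.1 shows that this loses no generality. Put $f_w=\ell_w-\ell_{w^*}$, so that $Pf_w=\mathcal E_P(w)\ge0$. As in the theory of local complexities [3], for $\rho>0$ we use the star-shaped class
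$$\mathcal F_\rho=\{\lambda f_w:\ w\in\mathcal W,\ 0\le\lambda\le1,\ \lambda Pf_w\le\rho\}.$$

**Choice of procedure.** All runs share one sample, which is also used for selection.

> **Algorithm 1 (bumping).**
> **Inputs:** sample $Z_1,\dots,Z_n$, base learner $\mathtt{Learn}$, confidence parameter $\delta$.
> 1. Set $k=\lceil\log(2/\delta)\rceil$.
> 2. Independently for $j=1,\dots,k$, draw $m$ points from the sample uniformly with replacement, and run $\mathtt{Learn}$ on them to get $w_j$.
> 3. **Return** a point $\hat w\in\{w_1,\dots,w_k\}$ minimizing $P_n\ell_w$.

### 3.2 Under bounded losses

#### 3.2.1 Main theorem

**Theorem 1.** *Let A1 and A2$(m,\varepsilon,\phi)$ hold, and let $P\phi\le10^{-3}$. Take $0<\gamma\le1$ and $n\ge Cm/\gamma$. With probability at least $1-\delta-\Pr\{P_n\phi>1\}$, the output of Algorithm 1 satisfies*
$$\mathcal E_P(\hat w)\le(1+\gamma)\varepsilon+\gamma\,\psi_P\!\left(\frac{CL}{\gamma^2n}\right)+\frac{CL}{n}.\tag{2}$$
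*In particular, every problem satisfying A1 has, for all $0<\varepsilon\le1$,*
$$N(2\varepsilon,\delta)\le16C\left(N(\varepsilon,\tfrac13)+\frac{\log(1/\delta)}{\varepsilon^2}\right).\tag{3}$$

Given the data, each run is a legitimate run of $\mathtt{Learn}$ under the distribution $P_n$. So with high probability, $\hat w$ nearly minimizes the empirical risk. The danger is that it does so by overfitting the $m$ points it has read. Bounding this effect by $m/n$ would require $n\ge m/\varepsilon$. Two lemmas, both proved in the appendix, let us do better. The first says that a successful learner limits the variance of loss differences.

**Lemma 2 (two-point bound).** *Let A1 hold. Suppose some algorithm using $n$ observations has excess risk at most $\varepsilon$ with probability at least $1-\delta$, under every distribution $Q\le2P$. Then*
$$\psi_P(\eta)\le2\varepsilon+\eta/2\qquad\text{for all }0<\eta\le\min\{1/2,\ L/(40n)\}.$$

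The second lemma is the main technical result.

**Lemma 3 (learnability limits overfitting).** *Let A1 and A2$(m,\varepsilon,\phi)$ hold, and let $P\phi\le10^{-3}$. For every $\rho>0$ and $m'\le m$,*
$$\mathbb E\sup_{f\in\mathcal F_\rho}\sum_{i=1}^{m'}\big(Pf-f(Z_i)\big)\le C_0\big(m\rho+m\varepsilon+1\big).$$

Since $C_0>1$, this does not say that empirical risk minimization succeeds. It says that the gain from overfitting $m$ points is at most a constant multiple of what a candidate loses on $m$ fresh points, plus $O(m\varepsilon+1)$. A constant factor more data therefore exposes a bad candidate.

*Proof of Theorem 1.* Let $\rho$ be the right-hand side of (2). Set $\theta=\gamma/8$, $\eta=CL/(\gamma^2n)$ and $x=\log(4k/\delta)$. Since $k\le2/\delta$, we have $x\le4L$.

Let $\sigma^2=\sup_{f\in\mathcal F_\rho}\operatorname{Var}_Pf$. By definition of $\psi_P$, we have $\sqrt\eta\,\sigma\le\rho+\psi_P(\eta)$. As $C\ge2048$, it follows that
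$$2\sigma\sqrt{2x/n}\le\theta\big(\rho+\psi_P(\eta)\big).\tag{4}$$

First condition on the data, and suppose $P_n\phi\le1$. By A2, all $k$ runs have $\mathcal E_{P_n}(w_j)>\varepsilon$ with probability at most $3^{-k}\le\delta/2$. Outside this event,
$$P_nf_{\hat w}\le\varepsilon.\tag{5}$$

Next condition instead on the resampled indices and the internal randomness of $\mathtt{Learn}$. Let $I_j$ be the set of distinct indices used by run $j$, so $|I_j|\le m$. Define
$$g_j=\frac{f_{w_j}}{\max\{1,\ \mathcal E_P(w_j)/\rho\}}\in\mathcal F_\rho.$$
This function depends only on $(Z_i)_{i\in I_j}$. We apply Bousquet's inequality (8) twice. On $I_j$ we apply it to the class $\mathcal F_\rho$ and use Lemma 3. Off $I_j$ we apply it to the single function $g_j$, conditionally on $(Z_i)_{i\in I_j}$. With probability at least $1-2e^{-x}$,
$$\sum_{i\in I_j}\big(Pg_j-g_j(Z_i)\big)\le2C_0(m\rho+m\varepsilon+1)+\sigma\sqrt{2nx}+3x,$$
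$$\sum_{i\notin I_j}\big(Pg_j-g_j(Z_i)\big)\le\sigma\sqrt{2nx}+3x.$$
Add these bounds, and use (4) and $2C_0m/n\le\theta$. With probability at least $1-2ke^{-x}=1-\delta/2$, every $j$ satisfies
$$Pg_j-P_ng_j\le2\theta\rho+\theta\varepsilon+\theta\psi_P(\eta)+(2C_0+24)L/n.\tag{6}$$

Suppose (5) and (6) hold, but $\hat w=w_j$ has $\mathcal E_P(\hat w)>\rho$. Then $Pg_j=\rho$ and $P_ng_j\le\varepsilon$, so
$$(1-2\theta)\rho\le(1+\theta)\varepsilon+\theta\psi_P(\eta)+(2C_0+24)L/n.$$
By definition of $\rho$, the left side is at least $(1+\gamma/2)\varepsilon+\frac34\gamma\psi_P(\eta)+12C_0L/n$. This is a contradiction, which proves (2).

For (3), take $\phi=0$ and $\gamma=1/2$. The right side of (2) is at most $\frac32\varepsilon+\sqrt{CL/n}+CL/n$. This is at most $2\varepsilon$ once $n\ge\max\{2Cm,\ 16CL/\varepsilon^2\}$. $\square$

*Remark (related structural results).* Vapnik's key theorem [24] characterizes strict consistency of empirical risk minimization by one-sided uniform convergence. Lemma 3 assumes only that *some* algorithm learns. Its closest predecessor is the main converse lemma of [22]. That lemma shows that learnability makes the minimal empirical risk converge to the minimal risk, with a polynomial loss in sample size. $\blacksquare$

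#### 3.2.2 Optimality at every confidence level

Let $\mathcal M(n,\delta)=\inf\{\varepsilon:N(\varepsilon,\delta)\le n\}$ be the minimax quantile of the excess risk (see [16]), and let $\psi=\sup_P\psi_P$.

**Corollary 4.** *Let A1 hold and $n\ge L$. Put $\eta=L/(40n)$ and $\Delta=\mathcal M(n,\frac13)+\psi(\eta)$. Then*
$$\mathcal M(n,\delta)\ge\frac{\Delta-\eta}{3}\qquad\text{and}\qquad\mathcal M(40Cn,\delta)\le2\Delta+\eta.$$

*Proof.* We have $\mathcal M(n,\frac13)\le\mathcal M(n,\delta)$, and Lemma 2 gives $\psi(\eta)\le2\mathcal M(n,\delta)+\eta/2$. Adding these proves the first claim. For the second, apply Theorem 1 with $m=n$, $\gamma=1$ and sample size $40Cn$, and let $\varepsilon$ decrease to $\mathcal M(n,\frac13)$. $\square$

Thus, up to the remainder $\eta$, the only obstacle that appears as $\delta$ shrinks is the difficulty of testing between two distributions. The function $\psi$ plays a role like that of the modulus of continuity of Donoho and Liu [8]. If the base learner is rate-optimal at constant confidence, Algorithm 1 is rate-optimal at every confidence level in this sense, and it needs no knowledge of $\psi$.

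#### 3.2.3 Comparison of error bounds

Suppose $P$ satisfies the Bernstein condition
$$\operatorname{Var}_P(\ell_v-\ell_w)\le B\big(\mathcal E_P(v)+\mathcal E_P(w)\big)\qquad\text{for all }v,w,$$
with $B\ge1$. Then $\psi_P(\eta)\le B\eta/4$, and (2) reads $2\varepsilon+O(BL/n)$. The table lists the order of the sample size needed for error $O(\varepsilon)$.

| Method | Bounded loss | Bernstein condition |
|---|---|---|
| Split and validate [17, 22] | $mL+L/\varepsilon^2$ | $mL+BL/\varepsilon$ |
| Via leave-one-out [2, 9], up to logarithms | $m/\varepsilon+L/\varepsilon^2$ | – |
| Algorithm 1 | $m+L/\varepsilon^2$ | $m+BL/\varepsilon$ |

As an example, let $\mathcal W\subset\mathbb R^d$ be convex and let the loss be $\alpha$-exp-concave, with $\alpha\le1$. Exp-concavity gives
$$\ell_{(v+w)/2}\le\frac{\ell_v+\ell_w}{2}-\frac1\alpha\log\cosh\frac{\alpha(\ell_v-\ell_w)}{2}\le\frac{\ell_v+\ell_w}{2}-\frac{\alpha(\ell_v-\ell_w)^2}{16}.$$
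Integrating shows that the Bernstein condition holds with $B=8/\alpha$.

Now take any learner with expected excess risk at most $D/m$ for all distributions and all $m$. By Markov's inequality and Theorem 1, it yields error $O((D+L/\alpha)/n)$ with probability $1-\delta$. For smooth losses on a bounded set, Koren and Levy [14] give $D=O(d)$ with the other parameters fixed. We therefore obtain $O((d+L)/n)$, where splitting gives $O(dL/n)$ [17]. Puchkin and Zhivotovskiy [20] obtained the additive rate for empirical risk minimization under a geometric assumption on the gradients.

*Remark (the role of A2).* The base guarantee must cover reweightings of the sample. To see why, take $m\ge4$ and $\mathcal W=\{0,1\}^M$. For $\vartheta\in\mathcal W$, let an observation be $\vartheta$ itself, carrying no loss, with probability $2/m$. Otherwise let it be $(i,\vartheta_i)$ with $i$ uniform, carrying the zero-one loss. On this family alone, $m$ observations give zero error with probability above $2/3$. But $n$ observations miss $\vartheta$ with probability $(1-2/m)^n$, and for $M\gg n$ almost all coordinates then remain unknown. So order $mL$ observations are needed. $\blacksquare$

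### 3.3 Without bounded losses

For heavy-tailed losses, the guarantee of a base learner normally depends on a moment of the data. This is the purpose of $\phi$.

**Theorem 5.** *Suppose $0\le\ell(w;z)\le s(z)$ for a known function $s$, and $Ps^2\le\sigma^2$ for a known $\sigma>0$. Let A2$(m,\varepsilon,\phi)$ hold with $\phi=s^2/(10^3\sigma^2)$, and let $n\ge\max\{2Cm,8L\}$. Discard the observations with $s(Z_i)>\tau:=\sigma\sqrt{n/L}$, and run Algorithm 1 on the rest. With probability at least $1-3\delta$,*
$$\mathcal E_P(\hat w)\le2\varepsilon+3C\sigma\sqrt{L/n}.$$

*Proof.* Let $P'$ be $P$ conditioned on $\{s\le\tau\}$, so that $P's^2\le\sigma^2$. Since $P\{s>\tau\}\le L/n\le1/4$, Hoeffding's inequality shows that $n'\ge n/2$ points are retained, except with probability $e^{-n/8}\le\delta$. Given $n'$, these points are independent with law $P'$.

Under $P'$, the variable $y=s^2/\tau^2$ lies in $[0,1]$, so $\mathbb Ee^y\le e^{2L/n}$. The empirical mean of $\phi$ therefore exceeds $1$ with probability at most $e^{-998n'L/n}\le\delta$.

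Apply Theorem 1 with $\gamma=1$ to the loss $\ell/\tau$ on $\{s\le\tau\}$. For this loss, $\psi_{P'}(\eta)\le\sqrt\eta\,\sigma/\tau$. We obtain
$$\mathcal E_{P'}(\hat w)\le2\varepsilon+\big(\sqrt{2C}+2C\big)\sigma\sqrt{L/n}.$$
Finally, $\mathcal E_P(\hat w)\le\mathcal E_{P'}(\hat w)+P[s\mathbf 1\{s>\tau\}]$, and the last term is at most $\sigma^2/\tau=\sigma\sqrt{L/n}$. $\square$

## 4 Future directions

In the general setting of learning, the algorithm outputs a member of the class with which it competes. Both lemmas use this fact, and we make no claim about improper learners compared with a smaller class. Our constants are very large. It would be useful to find the best ratio $n/m$ and to study the procedure empirically. Finally, Theorem 5 uses a second moment of the envelope, and it is natural to ask when the variance of individual losses can take its place.

## A Technical supplement

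### A.1 Helper facts

**Bousquet's inequality** ([5]; [4, Theorems 11.10 and 12.5]). Let $\mathcal F$ be a pointwise separable class of functions with values in $[-1,1]$ and variances at most $\sigma^2$. Let $S=\sup_{f\in\mathcal F}\sum_{i\le N}(Pf-f(Z_i))$. Then
$$\operatorname{Var}S\le V:=N\sigma^2+4\,\mathbb ES,\tag{7}$$
and $S\le\mathbb ES+\sqrt{2Vx}+2x/3$ with probability at least $1-e^{-x}$. In particular,
$$\Pr\{S>2\,\mathbb ES+\sigma\sqrt{2Nx}+3x\}\le e^{-x}.\tag{8}$$
For a single function, $\mathbb ES=0$.

**Poisson processes.** For a Poisson process with intensity $\Lambda$, the sum of $h$ over its points has mean $\int h\,d\Lambda$ and variance $\int h^2d\Lambda$. Suppose each point $y$ independently receives mark $j$ with probability $p_j(y)$. Then the points with each mark form independent Poisson processes, with intensities $p_j\,d\Lambda$.

**Adjoining a minimizer.** Take $v_i$ with $\mathcal E_P(v_i)\to0$. By weak compactness in $L^2(P)$ and Mazur's lemma, there are convex combinations of the tails of $(\ell_{v_i})$ that converge in $L^2(P)$. Along a subsequence they converge pointwise on a set $\mathcal Z_0$ with $P(\mathcal Z_0)=1$. Call the limit $\ell_*$.

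Restrict the data space to $\mathcal Z_0$ and add a candidate $w^*$ with loss $\ell_*$. By dominated convergence, $\mathcal E_P(w^*)=0$, and $Q\ell_*\ge\inf_wQ\ell_w$ for every $Q$ on $\mathcal Z_0$. Hence excess risks, condition A2 and the algorithm are unaffected. So is $\psi_P$, because the expression defining it is convex and $L^2(P)$-continuous in each loss.

### A.2 Additional proofs for Section 3.2

*Proof of Lemma 2.* We use Le Cam's two-point method. Fix $v,w$ with $\sigma^2=\operatorname{Var}_P(\ell_v-\ell_w)>0$. Let $g$ be $\ell_v-\ell_w$ minus its mean, so $|g|\le2$. Put $b=\min\{\sqrt\eta/\sigma,1/2\}$ and $dQ_\pm=(1\pm bg)\,dP$. These are probability measures bounded by $2P$. For every $w'\in\mathcal W$,
$$\mathcal E_{Q_+}(w')+\mathcal E_{Q_-}(w')\ge2P\ell_{w'}-Q_+\ell_w-Q_-\ell_v\ge b\sigma^2-\mathcal E_P(v)-\mathcal E_P(w).$$

Suppose the right side exceeds $2\varepsilon$. Then no output is $\varepsilon$-good for both measures, so $Q_+^n$ and $Q_-^n$ are at total variation distance at least $1-2\delta$. The Hellinger affinity of $Q_+$ and $Q_-$ is
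$$A=P\sqrt{1-b^2g^2}\ge1-\eta\ge e^{-2\eta}.$$
The squared total variation distance of the products is at most $1-A^{2n}$. Thus
$$\delta^{1/10}\le e^{-4n\eta}\le A^{2n}\le4\delta(1-\delta).$$
This is impossible, because $4\delta^{9/10}(1-\delta)$ increases on $(0,1/3]$ and is below $1$ at $\delta=1/3$.

Hence $b\sigma^2\le\mathcal E_P(v)+\mathcal E_P(w)+2\varepsilon$. Since $b\sigma^2=\min\{\sqrt\eta\,\sigma,\sigma^2/2\}\ge\sqrt\eta\,\sigma-\eta/2$, the result follows. $\square$

*Proof of Lemma 3.* We run $\mathtt{Learn}$ on a random perturbation of $P$, chosen to exploit Gamma–Poisson conjugacy as in Bayesian nonparametrics [11]. We compare it with a rival who is shown some heavy atoms that $\mathtt{Learn}$ never sampled. The two views are independent and have the same law, but the rival's atoms weigh twice as much on average. If much could be gained by fitting such a view, $\mathtt{Learn}$ would lose to the rival too often.

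Set
$$r=\varepsilon+1/m,\qquad a=10^6m,\qquad t=1/100.$$
Note that $mr\ge1$.

*Step 1: a second-moment bound.* Let $Q\phi\le1/2$. Then A2 covers all distributions bounded by $2Q$, so Lemma 2 applies at $Q$ with $\delta=1/3$ and $\eta=1/(49m)$. Adding the bound $|Qf_w|\le\mathcal E_Q(w)+\mathcal E_Q(w^*)$ on the mean gives
$$\sqrt{Qf_w^2}\le8\sqrt m\,\big(\mathcal E_Q(w)+\mathcal E_Q(w^*)+2r\big)\qquad\text{for all }w.\tag{9}$$

*Step 2: the learner's view.* Draw a Poisson process of atoms $(u,z)\in(0,\infty)\times\mathcal Z$ with intensity $ae^{-(1-t)u}\,du\,P(dz)$, and let $\mu=\sum u\,\delta_z$. Give each atom an independent count $c\sim\text{Poisson}(tu)$. List each location $z$ exactly $c$ times, and shuffle the list. Given the atoms and the length of the list, this is an i.i.d. sample from $\mu/|\mu|$. Let $\tilde w$ be the output of $\mathtt{Learn}$ on the first $m$ entries, or $w^*$ if there are fewer than $m$.

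The atoms with count $j=0,1,\dots$ form independent Poisson processes $\Pi_j$, with intensities
$$a\,t^j\cdot\frac{u^je^{-u}}{j!}\,du\,P(dz).$$
Let $\mathcal G$ be generated by the locations and counts of the atoms with $c\ge1$, the shuffle, and the randomness of $\mathtt{Learn}$. Then $\tilde w$ is $\mathcal G$-measurable. Given $\mathcal G$, the weights of these atoms are independent Gamma variables with mean and variance $c+1$. The process $\Pi_0$ is independent of these weights and of $\mathcal G$. Define
$$\nu=aP+\sum_{c\ge1}(c+1)\delta_z,\qquad T=\mathcal E_\nu(w^*)=\sup_w(-\nu f_w)\ge0,$$
where the sum is over atoms with positive count. For every bounded $\mathcal G$-measurable function $f$,
$$\mathbb E[\mu f\mid\mathcal G]=\nu f,\qquad\operatorname{Var}(\mu f\mid\mathcal G)\le2\nu f^2.\tag{10}$$

*Step 3: the rival's view.* For each $j\ge1$, take the atoms of $\Pi_0$ with $|u-2(j+1)|\le1/2$, and independently give each the label $j$ with probability $t^je^u$. This is a probability, since $t^je^{2j+5/2}\le e^{4.5}/100<1$. The intervals for different $j$ are disjoint.

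The atoms labelled $j$ form a Poisson process of total intensity $at^j$. Their locations have law $P$, and their weights are independent of the locations and uniform on the unit interval centred at $2(j+1)$. Define
$$\xi'=\sum_{\text{labelled}}(j+1)\delta_z,\qquad\nu'=aP+\xi',\qquad T'=\mathcal E_{\nu'}(w^*).$$
Then $\nu'$ has the same law as $\nu$. It is built from $\Pi_0$ and the labels alone, so it is independent of $\nu$. Thus **$T$ and $T'$ are independent and identically distributed.**

Let $\mathcal G'$ be generated by the locations and labels of the labelled atoms. All other atoms, of any count, form a Poisson process independent of the labelled ones. Its intensity is $\kappa(u)\,du\,P(dz)$ with $\kappa(u)\le ae^{-(1-t)u}$. In particular, $\int u\kappa(u)\,du\le2a$ and $\int u^2\kappa(u)\,du\le3a$. The labelled atoms contribute $2\xi'f$ to the conditional mean of $\mu f$, and at most $\xi'f^2$ to its conditional variance. Hence, for bounded $\mathcal G'$-measurable $f$ with $Pf\ge0$,
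$$\mathbb E[\mu f\mid\mathcal G']\le2\nu'f,\qquad\operatorname{Var}(\mu f\mid\mathcal G')\le3\nu'f^2.\tag{11}$$
The rival chooses a $\mathcal G'$-measurable $v$ with $\mathcal E_{\nu'}(v)\le1$.

*Step 4: a regularity event.* Let $G$ be the event that:

- $\Pi_1$ has at least $m$ atoms;
- $|\mu|$, $|\nu|$ and $|\nu'|$ lie in $[a/2,2a]$;
- $\mu\phi$, $\nu\phi$ and $\nu'\phi$ are at most $a/2$.

The size of $\Pi_1$ is Poisson with mean $10^4m$. Each of the three masses has mean $a/(1-t)^2\in[a,1.03a]$ and variance at most $3a$; for $\nu$ and $\nu'$ this follows from $|\nu|=\mathbb E[|\mu|\mid\mathcal G]$. Each integral of $\phi$ has mean at most $1.03\cdot10^{-3}a$. Chebyshev's and Markov's inequalities give $\Pr(G^c)\le0.01$.

We always have $|\nu|\ge a$. On $G$ we may therefore apply (9) to $\nu/|\nu|$, which gives, for all $w$,
$$20\sqrt{\nu f_w^2}\le160\sqrt{\frac{m}{|\nu|}}\,\big(\mathcal E_\nu(w)+T+2r|\nu|\big)\le\frac{\mathcal E_\nu(w)+T}{4}+ar.\tag{12}$$
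The same holds with $\nu'$ and $T'$.

*Step 5: comparing the two.* By (10), (11) and Chebyshev's inequality, each of
$$\mu f_{\tilde w}\ge\nu f_{\tilde w}-20\sqrt{\nu f_{\tilde w}^2},\qquad\mu f_v\le2\nu'f_v+20\sqrt{\nu'f_v^2}$$
fails with probability at most $3/400$. We have $\nu f_{\tilde w}=\mathcal E_\nu(\tilde w)-T$ with $\mathcal E_\nu(\tilde w)\ge0$, and also $\nu'f_v\le1-T'$. On $G$, these two inequalities and (12) yield
$$\mu f_{\tilde w}\ge-\tfrac54T-ar,\qquad\mu f_v\le-\tfrac74T'+ar+\tfrac94.$$

On $G$, the list has at least $m$ entries and $\mu\phi\le|\mu|$. Apply A2 conditionally on the atoms and the list length. The probability that $G$ occurs and $\mathcal E_\mu(\tilde w)>\varepsilon|\mu|$ is then at most $1/3$. On the rest of $G$, we have $\mu f_{\tilde w}-\mu f_v\le2ar$. Altogether,
$$\tfrac74T'-\tfrac54T\le5ar$$
with probability at least $2/3-0.01-0.015>5/8$.

This inequality fails whenever $T'\ge T$ and $T'>10ar$. Put $p=\Pr\{T\le10ar\}$. Since $T$ and $T'$ are i.i.d.,
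$$\tfrac38>\Pr\{T'\ge T,\ T'>10ar\}\ge\tfrac12\Pr\{\max(T,T')>10ar\}=\tfrac12(1-p^2).$$
We conclude that
$$\Pr\{T\le10ar\}>1/2.\tag{13}$$

*Step 6: removing the weights.* Realize the locations of $\Pi_1$ as an initial segment, of independent Poisson length, of an i.i.d. sequence $Z_1,Z_2,\dots$ with law $P$. Let
$$S=\sup_{f\in\mathcal F_r}\sum_{i=1}^m\big(Pf-f(Z_i)\big).$$
Choose $g\in\mathcal F_r$, depending only on $Z_1,\dots,Z_m$, that attains this supremum to within $1$. By (9) with $Q=P$, every $f\in\mathcal F_r$ has $Pf^2\le576mr^2$.

Let $Y$ be the sum of $(c+1)(Pg-g(z))$ over the atoms with $c\ge1$, omitting the first $m$ atoms of $\Pi_1$. The locations in this sum are independent of $g$, so
$$\mathbb EY^2\le576mr^2\cdot a\sum_{j\ge1}(j+1)^2t^j\le10^{-3}(ar)^2.$$
Hence $\Pr\{Y<-ar\}\le10^{-3}$.

Since $T\ge0$ and $g=\lambda f_w$ with $\lambda\in[0,1]$, we have $T\ge-\nu g$. On $G$ this gives
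$$T\ge\nu(Pg-g)-|\nu|\,Pg\ge2(S-1)+Y-2ar.$$
Together with (13), it follows that $\Pr\{S\le7ar\}\ge1/2-0.011>1/4$. By Chebyshev's inequality and (7),
$$\mathbb ES\le7ar+2\sqrt{576m^2r^2+4\,\mathbb ES}\le7ar+48mr+8+\tfrac12\mathbb ES.$$
Therefore $\mathbb ES\le15ar=C_0mr$.

Finally, $\mathcal F_\rho\subseteq(1+\rho/r)\mathcal F_r$, which gives the bound $C_0m(\rho+r)$ when $m'=m$. By Jensen's inequality, dropping independent centred summands cannot increase the expected supremum. The bound thus holds for all $m'\le m$. $\square$

## References

1. I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. *FOCS*, 2023.
2. J. Asilis, S. Devic, S. Dughmi, V. Sharan, S.-H. Teng. Regularization and optimal multiclass learning. *COLT*, 2024.
3. P. Bartlett, O. Bousquet, S. Mendelson. Local Rademacher complexities. *Annals of Statistics*, 2005.
4. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
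5. O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 2002.
6. O. Bousquet, Y. Klochkov, N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. *COLT*, 2020.
7. D. Davis, D. Drusvyatskiy, L. Xiao, J. Zhang. From low probability to high confidence in stochastic convex optimization. *JMLR*, 2021.
8. D. Donoho, R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 1991.
9. S. Dughmi, Y. Kalayci, G. York. Is transductive learning equivalent to PAC learning? *ALT*, 2025.
10. V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*, 2016.
11. T. Ferguson. A Bayesian analysis of some nonparametric problems. *Annals of Statistics*, 1973.
12. D. Haussler, M. Kearns, N. Littlestone, M. Warmuth. Equivalence of models for polynomial learnability. *Information and Computation*, 1991.
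13. D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.
14. T. Koren, K. Levy. Fast rates for exp-concave empirical risk minimization. *NeurIPS*, 2015.
15. K. G. Larsen. Bagging is an optimal PAC learner. *COLT*, 2023.
16. T. Ma, K. Verchand, R. Samworth. High-probability minimax lower bounds. Preprint, 2024.
17. N. Mehta. Fast rates with high probability in exp-concave statistical learning. *AISTATS*, 2017.
18. S. Minsker. Geometric median and robust estimation in Banach spaces. *Bernoulli*, 2015.
19. T. Nguyen-Cung, B. T. Nguyen. Algorithmic stability I: concentration in Hilbert space. arXiv:2611.39677, 2026.
20. N. Puchkin, N. Zhivotovskiy. Exploring local norms in exp-concave statistical learning. *COLT*, 2023.
21. R. Schapire. The strength of weak learnability. *Machine Learning*, 1990.
22. S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.
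23. R. Tibshirani, K. Knight. Model search by bootstrap "bumping". *Journal of Computational and Graphical Statistics*, 1999.
24. V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.
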